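\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Split Sampling of Sensitive Variables: A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies sensitive variables that are released only as intervals, with boundaries shifted at random across units. Chan, M\'aty\'as and Reguly (2024) state that a synthetic variable, drawn with equal weights within the released intervals, converges in distribution to the sensitive one. We show that this statement is false for every distribution except the uniform. We then prove the stated conclusion, in total variation and under weaker assumptions, after replacing the equal weights by weights computed from the same released data. The proof has three elementary steps. It extends to any dimension if the coordinates are shifted independently, whereas a common shift does not identify the joint distribution. Finally, we give an asymptotically normal estimator for linear models.
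\end{abstract}

\end{frontmatter}

\section{Introduction}

Many economic variables are too sensitive to be collected or shared exactly. Income is the standard example: the analyst often learns only the bracket in which it lies. With one fixed set of brackets, regression parameters are in general only partially identified \citep{mt}.

\citet{cmr}, henceforth CMR, propose \textit{split sampling} as a remedy. Each unit is assigned at random to one of $S$ shifted sets of $M$ brackets, and a synthetic value $Z^\dagger$ is drawn with equal weights within the reported bracket. Their main theorem (Proposition~1, with its multivariate version, Proposition~2) says that $Z^\dagger$ converges in distribution to the sensitive variable $Z$ as $S$ and the sample size $N$ grow, with $M$ fixed.

\textit{We do not prove this theorem as stated, because it is false.} Its conclusion holds only if $Z$ is uniform (Proposition~\ref{p:false} below). What we prove is a corrected theorem (Proposition~\ref{p:main}). It keeps the sampling design and the released data, and each synthetic value still lies in its reported bracket. Only the weights within the bracket change: they are estimated from the other units' reports. The hypotheses are weaker than those of CMR, the convergence is stronger, and the proof consists of one mean, one second moment and one identity. We also show that no rule using only the unit's own report can work for all distributions.

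Our negative result relates to the literature on shifted histograms. \citet{scott} shows that averaging over shifts of a histogram leads to a triangular kernel estimator whose bandwidth is the bin width. The law of $Z^\dagger$ is a population version of that average, so the smoothing does not vanish as $S$ grows. We are not aware of earlier work pointing out this problem with the theorem of CMR.

Our positive result builds on the literature on interval censoring and uniform deconvolution. It is well known that random thresholds identify a distribution \citep{gw}, and \citet{dd} use this fact for private data collection. The closest works are \citet{gj}, \citet{vanes} and, in two dimensions, \citet{bvt}. They estimate a density by inverting the uniform convolution, and derive bias expansions and limit distributions for smooth kernels. Our weights are a version of their inversion estimator for a finite grid of shifts, and the mean and variance calculation is of the same kind as theirs. Redistributing an observation over its interval according to an estimated law is the self-consistency idea of \citet{turnbull}. Our contribution is to combine these ideas into a short proof for the design of CMR, valid for any density and any relative growth of $N$ and $S$.

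Section~\ref{s:problem} sets out the problem and the claim of CMR. Section~\ref{s:split} contains the counterexample, the corrected theorem and the multivariate case. Section~\ref{s:linear} treats linear models, and Section~\ref{s:conclusion} concludes.

\section{The Discretization Problem}
\label{s:problem}

Let $Z$ have density $f$ and distribution function $F$, and take values in a known bounded interval. Fix $M\ge2$ and put $K=M-1$. After an affine change of units the interval is $[0,K]$, and we set $f=0$ outside it.

Under the \textit{shifting method}, a unit $i$ in split sample $s$ has shift $U_i=(s-1)/S$. Its \textit{report} consists of $U_i$ and the interval $\mathcal C_i$ that contains $Z_i$, among
\begin{equation}\label{e:cells}
[0,U_i),\quad [U_i,U_i+1),\quad\dots,\quad [U_i+K-1,K].
\end{equation}

\begin{assump}\label{a:one}
The sample satisfies the following.
\begin{enumerate}
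\item[1.a)] $Z_1,\dots,Z_N$ are i.i.d.\ with density $f$.
\item[1.b)] $U_1,\dots,U_N$ are i.i.d.\ uniform on $\{0,1/S,\dots,(S-1)/S\}$ and independent of $Z_1,\dots,Z_N$.
\item[1.c)] $M$ is fixed and $N,S\to\infty$.
\end{enumerate}
\end{assump}

CMR assume in addition that $f$ is continuous, that every subinterval has positive probability, and that $S/N\to c\in(0,1)$. Our counterexamples satisfy these conditions. Our positive result does not need them.

We call the points of $U_i+\mathbb Z$ the \textit{cut points} of unit $i$. They lie on the grid $\Lambda=\{b/S:b\in\mathbb Z\}$, which divides $[0,K]$ into the \textit{working intervals} of length $1/S$. We use two facts about the design.
\begin{enumerate}
\item[(A)] Each $x\in\Lambda$ is a cut point of unit $i$ with probability $1/S$, independently of $Z_i$.
\item[(B)] The report reveals whether $Z_i\ge x$ for every cut point $x$ of unit $i$. For $x\le0$ or $x\ge K$ the answer is known in advance, apart from the null event $Z_i=K$.
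\end{enumerate}

CMR obtain $Z_i^\dagger$ by choosing one of the working intervals in $\mathcal C_i$ with equal probabilities. We place $Z_i^\dagger$ uniformly in the chosen interval, so that it is uniform on $\mathcal C_i$.\footnote{Any other placement, such as the midpoint used in the simulations of CMR, moves the synthetic value by at most $1/S$. This does not affect any limit in distribution below.} Their Proposition~1 claims that
\begin{equation}\label{e:claim}
\lim_{N,S\to\infty}F_{Z^\dagger}(a)=F(a)\qquad\text{for all }a\in(0,K).
\end{equation}

\section{Split Sampling}
\label{s:split}

We start with an example. Let $M=2$ and $f(z)=2z$ on $[0,1]$. The midpoint of the reported interval is $\frac12U+\frac12\one\{Z\ge U\}$, so
\[
\E Z^\dagger=\frac12\E U+\frac12\E(1-U^2)\longrightarrow\frac14+\frac13=\frac7{12},
\qquad\text{while}\qquad \E Z=\frac23 .
\]
As both variables lie in $[0,1]$, this contradicts \eqref{e:claim}. We now treat the general univariate case, then correct it, and then turn to several dimensions.

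\subsection{The shifting method with equal weights}

For a function $H$ on $[0,K]$ and $u\in[0,1)$, let $L_uH$ be the piecewise linear interpolant of $H$ at the knots $0,u,u+1,\dots,u+K-1,K$.

\begin{proposition}\label{p:false}
Under Assumption~\ref{a:one}, for every $a\in(0,K)$,
\[
F_{Z^\dagger}(a)\longrightarrow G(a):=\int_0^1(L_uF)(a)\,du .
\]
Moreover, \eqref{e:claim} holds if and only if $Z$ is uniform on $[0,K]$.
\end{proposition}

\begin{proof}
Given $U=u$, the variable $Z^\dagger$ falls in the same interval as $Z$ and is uniform there. Its distribution function is therefore $L_uF$. For fixed $a$, the map $u\mapsto(L_uF)(a)$ is bounded and has at most one discontinuity. Its average over the $S$ shifts is thus a Riemann sum converging to $G(a)$.

Put $H(a)=F(a)-a/K$. Interpolation preserves linear functions, so
\[
G(a)-F(a)=\int_0^1(L_uH)(a)\,du-H(a).
\]
If $Z$ is uniform, then $H=0$ and $G=F$. Otherwise, let $a$ be the leftmost maximizer of the continuous function $|H|$. It lies in $(0,K)$ because $H(0)=H(K)=0$. For all $u$ but one, $(L_uH)(a)$ is an average, with positive weights, of the values of $H$ at a knot to the left of $a$ and a knot to its right. Hence $|(L_uH)(a)|<|H(a)|$, and so $G(a)\ne F(a)$.
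\end{proof}

\textit{Remark 1}: For $1\le a\le K-1$ and $u$ uniform on $[0,1)$, the interval containing $a$ is $[a-v,a-v+1)$ with $v$ uniform on $[0,1)$. Therefore
\[
G(a)=\int_0^1\big[(1-v)F(a-v)+vF(a+1-v)\big]dv=\int_{-1}^1(1-|v|)F(a+v)\,dv,
\]
which is the triangular smoothing of \citet{scott}. For $F(a)=a^2/K^2$ the error is $1/(6K^2)$ throughout this range. The failure is thus not only a boundary effect. It would disappear if $M\to\infty$, but then the reports would reveal $Z$ itself.

\textit{Remark 2}: The argument of CMR breaks at two points. It evaluates the law of $Z^\dagger$ using conditional probabilities of $Z$, although $Z^\dagger$ is defined by equal weights. It also keeps fixed the index $l$ of the split sample whose boundary is the evaluation point. For boundaries approaching a fixed non-integer $a$, however, $l/S$ tends to the fractional part of $a$ and not to zero.

\subsection{The shifting method with estimated weights}

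Choose an integer $1\le r\le S$ and put $t=r/S$. Every window $(a-t,a]$ contains exactly $r$ points of $\Lambda$, and at most one cut point of any given unit. Define
\begin{align*}
D_j(a)&=\one\{\text{unit $j$ has a cut point $x\in(a-t,a]$ with }Z_j\ge x\},\\
T_j(a)&=\frac{D_j(a)-D_j(a+t)}{t^2},\qquad
\hat f_i(a)=\max\Big\{0,\ \frac1{N-1}\sum_{j\ne i}T_j(a)\Big\}.
\end{align*}
By (B), these quantities can be computed from the reports. The idea is that $D_j(a)/t$ has mean close to $1-F(a)$, so its difference quotient estimates $f(a)$.

The corrected synthetic value $Z_i^\ddagger$ is drawn from $\mathcal C_i$ with density proportional to $\hat f_i$. If $\hat f_i$ vanishes on $\mathcal C_i$, we draw it uniformly. Since $\hat f_i$ is constant on each working interval, this is the rule of CMR with different weights on the working intervals.

Write
\[
\omega(t)=\sup_{|v|\le t}\int|f(a+v)-f(a)|\,da .
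\]
For every density, $\omega(t)\to0$ as $t\to0$, by continuity of translation in $L^1$.

\begin{proposition}\label{p:main}
Under Assumption~\ref{a:one}, for every Borel set $A$ and every value $u$ of the shift,
\begin{equation}\label{e:main}
\big|\Pr(Z_i^\ddagger\in A\mid U_i=u)-\Pr(Z\in A)\big|\le\delta:=2\omega(t)+K\sqrt{\frac{2}{(N-1)t^3}} .
\end{equation}
In particular, with $r=\lceil SN^{-1/5}\rceil$, the variable $Z_i^\ddagger$ converges to $Z$ in total variation, and
\[
\lim_{N,S\to\infty}F_{Z^\ddagger}(a)=F(a)\qquad\text{uniformly in }a .
\]
\end{proposition}

\begin{proof}
\textit{Step 1: the mean.} The map $x\mapsto x+t$ sends the grid points of $(a-t,a]$ onto those of $(a,a+t]$. By (A) and $St=r$,
\begin{equation}\label{e:kernel}
\E[T_j(a)\mid Z_j=z]=\frac1r\sum_{x\in\Lambda\cap(a-t,a]}\frac{\one\{x\le z<x+t\}}{t}.
\end{equation}
As a function of $z$, this is an average of uniform densities. It is thus a probability density, is at most $1/t$, and vanishes for $|z-a|>t$. Hence
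\[
\int_0^K|\E T_j(a)-f(a)|\,da\le\frac1t\int_{-t}^t\int|f(a+v)-f(a)|\,da\,dv\le2\omega(t).
\]

\textit{Step 2: the variance.} We have $|T_j(a)|\le t^{-2}$. Also $T_j(a)=0$ unless unit $j$ has a cut point in $(a-t,a+t]$, which by (A) has probability at most $2t$. So $\E[T_j(a)^2\mid Z_j]\le2t^{-3}$, and the average of the $N-1$ independent terms has variance at most $2/((N-1)t^3)$. Taking the positive part cannot increase the distance to $f\ge0$. Together with Step 1, this gives
\begin{equation}\label{e:l1}
\E\int_0^K|\hat f_i-f|\le\delta .
\end{equation}

\textit{Step 3: the draw.} Condition on $U_i=u$ and on the other units' reports. This fixes $\hat f_i$ and the intervals $C$ in \eqref{e:cells}, and leaves $Z_i$ with density $f$. Let $q_C\in[0,1]$ be the probability that the draw from $C$ lands in $A$. By construction $\int_C(q_C-\one_A)\hat f_i=0$, also when $\hat f_i$ vanishes on $C$. The conditional probability of $\{Z_i^\ddagger\in A\}$ minus $\Pr(Z\in A)$ therefore equals
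\begin{equation}\label{e:draw}
\sum_C\int_C(q_C-\one_A)f=\sum_C\int_C(q_C-\one_A)(f-\hat f_i).
\end{equation}
Since $|q_C-\one_A|\le1$, this is at most $\int_0^K|f-\hat f_i|$ in absolute value. As $\hat f_i$ is independent of $U_i$, averaging over the other reports and using \eqref{e:l1} gives \eqref{e:main}.

For the stated $r$ we have $N^{-1/5}\le t\le N^{-1/5}+1/S$, so $\delta\to0$.
\end{proof}

\subsection{Multivariate case}

Let $\mathbf Z$ have density $f$ on $[0,K]^P$, so that the reported cell is a product of $P$ intervals. With equal weights, each coordinate of the synthetic vector has the law studied in Proposition~\ref{p:false}. Proposition~2 of CMR therefore fails whenever some marginal is not uniform.

There is a second issue. CMR index their multivariate schemes by a single $s\in\{1,\dots,S\}$, which we read as a shift common to all coordinates. With such a design, no choice of weights can help.

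\begin{proposition}\label{p:common}
Let $P\ge2$ and let all coordinates of a unit share one shift. There are two distinct, continuous, strictly positive densities on $[0,K]^P$ that give the reports the same law for all $N$ and $S$. Consequently, no synthetic vector computed from the reports converges in distribution to $\mathbf Z$ under both.
\end{proposition}

\begin{proof}
Take $f_\pm(\mathbf z)=K^{-P}\big[1\pm\frac12\sin2\pi(z_1-z_2)\big]$. Fix the shift $u$ and put $\alpha=\int_0^ue^{2\pi\mathrm iz}\,dz$. The integral of $e^{2\pi\mathrm iz}$ is $\alpha$ over the first interval in \eqref{e:cells}, $-\alpha$ over the last, and $0$ over the others. The integral of $e^{2\pi\mathrm i(z_1-z_2)}$ over a product of two such intervals is then $0$ or $\pm|\alpha|^2$, which is real. So the sine term integrates to zero over every cell. Thus $f_+$ and $f_-$ are densities and give every cell the same probability.
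\end{proof}

We therefore shift the coordinates independently.

\begin{assump}\label{a:two}
The vectors $\mathbf Z_1,\dots,\mathbf Z_N$ are i.i.d.\ with density $f$ on $[0,K]^P$. The $NP$ shifts $U_{ip}$ are i.i.d.\ uniform on $\{0,1/S,\dots,(S-1)/S\}$ and independent of these vectors. $M$ and $P$ are fixed, and $N,S\to\infty$.
\end{assump}

Let $T_{jp}$ be the statistic $T_j$ computed from coordinate $p$, and put $T_j(\mathbf a)=\prod_{p=1}^PT_{jp}(a_p)$. Define $\hat f_i$ and $\mathbf Z_i^\ddagger$ as before, and define $\omega$ using the maximum norm.

\begin{proposition}\label{p:multi}
Under Assumption~\ref{a:two}, the bound \eqref{e:main} holds for $\mathbf Z_i^\ddagger$ with
\[
\delta=2^P\omega(t)+K^P\sqrt{\frac{2^P}{(N-1)t^{3P}}} .
\]
With $r=\lceil SN^{-1/(3P+2)}\rceil$, the vector $\mathbf Z_i^\ddagger$ converges to $\mathbf Z$ in total variation. In particular, $F_{\mathbf Z^\ddagger}(\mathbf a)\to F_{\mathbf Z}(\mathbf a)$ uniformly in $\mathbf a$.
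\end{proposition}

\begin{proof}
Given $\mathbf Z_j$, the factors of $T_j(\mathbf a)$ are independent. Its conditional mean is thus a product of the densities \eqref{e:kernel}. This is a probability density, is at most $t^{-P}$, and vanishes outside the cube of side $2t$ centred at $\mathbf a$. As in Step 1, the integrated bias is at most $2^P\omega(t)$. The second moment is at most $(2t^{-3})^P$, so Step 2 gives \eqref{e:l1} over $[0,K]^P$ with the new $\delta$. Step 3 does not involve the dimension. Finally, the stated $r$ gives $t\to0$ and $Nt^{3P}\to\infty$.
\end{proof}

\subsection{Further remarks}

The following remarks concern the univariate case.

\subsubsection*{Pooling is necessary}

Suppose that a unit's synthetic value is drawn using only its own report, by a rule that may depend on $N$ and $S$ but not on $f$. Let $\phi(z)$ be the probability that the value is at most $1/2$, given $Z=z$. Two values $z,z'$ give the same report unless a cut point separates them. So (A) yields
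\[
|\phi(z)-\phi(z')|\le|z-z'|+1/S .
\]
Take two continuous positive densities that put mass at least $0.9$ on $(0.4,0.5)$ and on $(0.5,0.6)$, respectively. Their distribution functions at $1/2$ differ by at least $0.8$. Independent draws from them are within $0.2$ of each other with probability at least $0.8$, so the synthetic distribution functions at $1/2$ differ by at most $0.4+1/S$. The rule therefore fails for at least one of the two densities.

\subsubsection*{Rate of convergence}

If $f$ has bounded variation, then $\omega(t)=O(t)$, and the choice of $r$ in Proposition~\ref{p:main} gives $\delta=O(N^{-1/5}+S^{-1})$.

\subsubsection*{The synthetic sample}

Let the draws be independent given the reports. Put $p_C=\Pr(Z\in A\mid Z\in C)$, and let $q_i$ be the probability of $\{Z_i^\ddagger\in A\}$ given the reports. Bounding \eqref{e:draw} term by term gives $\E|q_i-p_{\mathcal C_i}|\le\delta$. The averages of $\one_A(Z_i^\ddagger)-q_i$ and of $p_{\mathcal C_i}-\Pr(Z\in A)$ each have mean zero and variance at most $1/(4N)$. Hence
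\[
\E\Big|\frac1N\sum_{i=1}^N\one_A(Z_i^\ddagger)-\Pr(Z\in A)\Big|\le\delta+N^{-1/2},
\]
so the empirical distribution of the synthetic sample is consistent too.

\subsubsection*{Privacy}

The weights are functions of the released reports. The correction therefore discloses nothing beyond what the design of CMR already releases.

\section{Linear Models with Discretized Variables}
\label{s:linear}

The regression estimators of CMR are justified through \eqref{e:claim}, so their consistency is not established by that argument. We do not analyse them here. Fact (A) leads directly to a different estimator, which needs no synthetic variable. Recovering moments from random thresholds is a known device \citep{lml}, and the construction below adapts the moment estimators for dithered data of \citet{dmr} and \citet{hs}.

Let $(Y_i,\mathbf X_i)$ be i.i.d.\ with finite fourth moments and
\[
Y=\mathbf X'\beta+\epsilon,\qquad \E[\mathbf X\epsilon]=0,\qquad Q=\E[\mathbf X\mathbf X']\ \text{invertible}.
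\]
Any of the coordinates of $(Y,\mathbf X)$ may be sensitive. Each sensitive coordinate has a density on a known bounded interval and receives its own independent shift, as in Assumption~\ref{a:two}.

We return to the original units. For a sensitive coordinate $Z$ with range $[a_l,a_u]$, put $w=(a_u-a_l)/K$ and $c_m=a_l+w(U+m-1)$, and define
\[
Z^{[1]}=a_l+w\sum_{m=1}^K\one\{Z\ge c_m\},\qquad
Z^{[2]}=a_l^2+2w\sum_{m=1}^Kc_m\one\{Z\ge c_m\}.
\]
For an exactly observed coordinate, put $Z^{[1]}=Z$ and $Z^{[2]}=Z^2$. Let $\Gamma_i$ be the matrix with diagonal entries $X_{ij}^{[2]}$ and off-diagonal entries $X_{ij}^{[1]}X_{ik}^{[1]}$. Let $g_i=\mathbf X_i^{[1]}Y_i^{[1]}$, and set
\[
\hat\beta=\Big(\sum_{i=1}^N\Gamma_i\Big)^{-1}\sum_{i=1}^Ng_i .
\]

\begin{proposition}\label{p:linear}
Suppose that $N\to\infty$ and $\sqrt N/S\to0$, as is the case when $S/N\to c>0$. Then
\[
\sqrt N(\hat\beta-\beta)\overset{d}{\to}\mathcal N(0,Q^{-1}\Omega Q^{-1}),
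\]
where $\Omega$ is the variance of $g_i-\Gamma_i\beta$ when the shifts are uniform on $[0,1)$.
\end{proposition}

\begin{proof}
For a sensitive coordinate and $d=1,2$, fact (A) shows that $\E[Z^{[d]}\mid Z]$ is $a_l^d$ plus a Riemann sum of mesh $w/S$ for the integral of $dx^{d-1}$ over $x\in[a_l,Z]$. It thus equals $Z^d+O(1/S)$, uniformly in $Z$. By independence of the shifts, $\E\Gamma_i=Q+O(1/S)$ and $\E g_i=Q\beta+O(1/S)$. Chebyshev's inequality gives $N^{-1}\sum_i\Gamma_i\to Q$ in probability.

Put $e_i^S=g_i-\Gamma_i\beta$, so that $\E e_i^S=O(1/S)$. Realize each shift as $\lfloor SV\rfloor/S$ with $V$ uniform on $[0,1)$, and let $e_i^\infty$ be the same quantity computed with the shifts $V$. Then $e_i^S\to e_i^\infty$ almost surely, and in $L^2$ by dominated convergence. In particular $\E e_i^\infty=0$. The sum $N^{-1/2}\sum_i(e_i^S-e_i^\infty)$ has mean $O(\sqrt N/S)$ and variance tending to zero. The central limit theorem for $e_i^\infty$ and Slutsky's lemma now give the result, since $\sqrt N(\hat\beta-\beta)=(N^{-1}\sum_i\Gamma_i)^{-1}N^{-1/2}\sum_ie_i^S$.
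\end{proof}

\section{Conclusion}
\label{s:conclusion}

This paper examines the convergence theorem behind split sampling. With a fixed number of intervals, the equal-weight synthetic variable converges to a smoothed version of the sensitive distribution, and the theorem of CMR holds only in the uniform case.

The sampling design nevertheless contains enough information. With weights estimated from the other units' reports, the synthetic variable converges in total variation for every density on the known support. The same three steps cover the multivariate case when the coordinates are shifted independently. Neither change can simply be dropped: rules based on a single report fail, and a common shift leaves the joint distribution unidentified.

\end{document}
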